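# A SHORT PROOF OF SONG'S THEOREM ON TESTING CONDITIONAL INDEPENDENCE VIA ROSENBLATT TRANSFORMS

Claude

*Autonomous unpublished manuscript*

Song (2009) showed that the process behind his test of conditional independence given a single index is asymptotically unaffected by estimation of the index and of the Rosenblatt transforms. This paper gives an elementary proof. The index estimator is rounded to a fine grid, and Hoeffding's inequality is applied conditionally at each grid point. The argument needs no bracketing or chaining, and it yields a rate.

**1. Introduction.** Let $Y$ and $Z$ be random variables, let $X$ be a random vector, and let $\lambda_\theta$, $\theta\in\Theta\subset\mathbf R^d$, be known real functions. Song (2009) constructed a distribution-free test of

$$Y\perp\!\!\!\perp Z\mid\lambda_{\theta_0}(X),\tag{1}$$

where $\theta_0$ is unknown but estimable at rate $\sqrt n$. The test process is built from the ranks of the estimated index and from kernel estimates of the transforms of Rosenblatt (1952). His main theorem states that this process is uniformly close to its infeasible counterpart, under the null hypothesis and under local alternatives.

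The original proof places the estimators in function classes that change with $n$. It derives bracketing entropy bounds for compositions in these classes, proves uniform rates by maximal inequalities, and controls each term of a high-order Taylor expansion. We know of no other proof of the full theorem. Stute and Zhu (2005) and Song (2013) study other statistics based on the ranks of an estimated index. Bergsma (2011), Portier and Segers (2018), Petersen and Hansen (2021) and Cai, Li and Zhang (2022) study estimated Rosenblatt transforms when the conditioning variable is observed.

The argument closest to ours is that of Shah and Peters (2020), Theorem 6. They expand a product of two residuals, bound the product of the estimation errors by the Cauchy–Schwarz inequality, and treat each cross term by conditioning on the data that determine its estimation error. This does not apply directly here. The estimator $\hat\theta$ may depend arbitrarily on the whole sample, and the conclusion must be uniform over discontinuous weight functions.

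This paper removes the first obstacle by rounding $\hat\theta$ and the second by summation by parts. Rounding a preliminary estimator is an idea of Le Cam [see van der Vaart (1998), Section 5.7], which Einmahl, Kojevnikov and Werker (2025) use in a related test. There the mesh is $n^{-1/2}$, and rounding is part of the procedure. We round only within the proof, with mesh $1/n$. Each rank then moves by $O(\log n)$ places, so the process barely changes. The grid has polynomially many points, so an exponential inequality covers them all.

Section 2 states the assumptions and the theorem. Section 3 examines two uniformity requirements that Song's statement leaves implicit. The proofs are in the Appendix.

**2. Main results.** Write $\lambda_0=\lambda_{\theta_0}$, let $F_0$ be the distribution function of $\lambda_0(X)$, and put

$$U=F_0(\lambda_0(X)),\qquad \tilde Y=F_{Y|U}(Y|U),\qquad \tilde Z=F_{Z|U}(Z|U),$$

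where $F_{Y|U}$ and $F_{Z|U}$ are the conditional distribution functions. Let $B(\theta_0,\delta)=\{\theta\in\Theta:\|\theta-\theta_0\|\le\delta\}$, with $\|\cdot\|$ the Euclidean norm. Denote by $f_{Y|Z,\theta}(y|z,\bar\lambda_1,\bar\lambda_0)$ the density of $\tilde Y$ given $(\tilde Z,\lambda_\theta(X),\lambda_0(X))=(z,\bar\lambda_1,\bar\lambda_0)$, and define $f_{Z|Y,\theta}$ symmetrically. As in Song's proof, the reference measures for these densities do not depend on $\bar\lambda_1$ and have uniformly bounded mass. Section 3 treats $\sigma$-finite measures.

ASSUMPTION 1. There are $\delta,L>0$ such that, for all $\theta,\theta'\in B(\theta_0,\delta)$:

(i) $(Y,Z,\lambda_0(X))$ is continuously distributed;

(ii) $\|\lambda_\theta-\lambda_{\theta'}\|_\infty\le L\|\theta-\theta'\|$, and $\lambda_\theta(X)$ has a density bounded by $L$;

(iii) $f_{Y|Z,\theta}$ and $f_{Z|Y,\theta}$ have continuous derivatives in $\bar\lambda_1$ bounded by $L$.

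By (i), each of $(\tilde Y,U)$ and $(\tilde Z,U)$ is uniform on $[0,1]^2$. Quantile functions undo these transforms almost surely. Thus conditioning on $U$ is the same as conditioning on $\lambda_0(X)$, conditioning on $(\tilde Z,U)$ is the same as conditioning on $(Z,\lambda_0(X))$, and likewise for $Y$.

For $z,v\in[0,1]$, let

$$\gamma_z(v)=ze^{zv},\qquad \gamma_z^\perp(v)=\gamma_z(v)-(e^z-1).$$

The function $\gamma_z^\perp(v)$ is Lipschitz in $(z,v)$, takes values in $[-1,1]$ and integrates to zero in $v$. Given weight functions $\beta_u:[0,1]\to\mathbf R$, the null hypothesis is

$$H_0:\quad \mathbf E[\beta_u(U)\gamma_y^\perp(\tilde Y)\gamma_z^\perp(\tilde Z)]=0\quad\text{for all } r=(u,y,z)\in[0,1]^3.\tag{2}$$

We keep Song's standing requirement that the weights be rich enough for (2) to imply

$$\mathbf E[\gamma_y^\perp(\tilde Y)\gamma_z^\perp(\tilde Z)\mid U]=0\quad\text{a.s., for each }(y,z)\in[0,1]^2.\tag{3}$$

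It enters only through the following form of his Lemma 1.

LEMMA 1. *Under $H_0$, the vector $(U,\tilde Y,\tilde Z)$ is uniform on $[0,1]^3$.*

PROOF. By (3), almost surely,

$$\mathbf E[e^{y\tilde Y+z\tilde Z}\mid U]=\frac{e^y-1}{y}\cdot\frac{e^z-1}{z}$$

for all rational $y,z\in(0,1]$. Both sides are entire functions, so they agree everywhere. The right side is the moment generating function of the uniform law on $[0,1]^2$. $\square$

ASSUMPTION 2. (i) For some $V<\infty$, every $\beta_u$ has supremum norm and total variation at most $V$.

(ii) $F_{Y|U}(y|\cdot)$ and $F_{Z|U}(z|\cdot)$ have two continuous derivatives, bounded uniformly in $y$ and $z$.

Let $(Y_i,Z_i,X_i)$, $i\le n$, be an i.i.d. sample. For a kernel $K$ and a bandwidth $h$, define

$$U_i^\theta=\frac1{n-1}\sum_{j\ne i}1\{\lambda_\theta(X_j)\le\lambda_\theta(X_i)\},\qquad K_{ij}^\theta=K\Big(\frac{U_j^\theta-U_i^\theta}{h}\Big),$$

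$$D_i^\theta=\sum_{j\ne i}K_{ij}^\theta,\qquad Z_i^\theta=\frac1{D_i^\theta}\sum_{j\ne i}K_{ij}^\theta\,1\{Z_j\le Z_i\},$$

and define $Y_i^\theta$ in the same way. Song's estimators $\hat U_i,\hat Y_i,\hat Z_i$ are these quantities at $\theta=\hat\theta$.

ASSUMPTION 3. (i) $\|\hat\theta-\theta_0\|=O_P(n^{-1/2})$.

(ii) $K$ is a symmetric, compactly supported probability density with two continuous derivatives, and $h$ is a constant multiple of $n^{-s}$, where $1/6<s<1/4$.

The two processes to be compared are

$$\nu_n(r)=\frac1{\sqrt n}\sum_{i=1}^n\beta_u(U_i)\gamma_y^\perp(\tilde Y_i)\gamma_z^\perp(\tilde Z_i),\qquad \hat\nu_n(r)=\frac1{\sqrt n}\sum_{i=1}^n\beta_u(\hat U_i)\gamma_y^\perp(\hat Y_i)\gamma_z^\perp(\hat Z_i).$$

Song's local alternatives are the sequences of laws under which, for all $y,z\in[0,1]$,

$$\big|\mathbf E[\gamma_y^\perp(\tilde Y)\mid\tilde Z,U]\big|\le n^{-1/2},\qquad \big|\mathbf E[\gamma_z^\perp(\tilde Z)\mid\tilde Y,U]\big|\le n^{-1/2}.\tag{4}$$

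Along such a sequence, the constants in the assumptions do not depend on $n$. By Lemma 1, (4) also holds under $H_0$. Put

$$\rho_n=\frac{(\log n)^4}{\sqrt n\,h^2}+\sqrt n\,h^3.$$

THEOREM 1. *Let Assumptions 1–3 hold.*

(i) *Under $H_0$, and under the local alternatives (4),*

$$\sup_{r\in[0,1]^3}|\hat\nu_n(r)-\nu_n(r)|=O_P(\rho_n)=o_P(1).$$

(ii) *Under $H_0$, $\hat\nu_n$ converges weakly in $l_\infty([0,1]^3)$ to the centered Gaussian process with covariance*

$$c(r_1;r_2)=\langle\beta_{u_1},\beta_{u_2}\rangle\langle\gamma_{y_1}^\perp,\gamma_{y_2}^\perp\rangle\langle\gamma_{z_1}^\perp,\gamma_{z_2}^\perp\rangle,\qquad \langle f,g\rangle=\int_0^1fg.$$

This is Theorem 1 of Song (2009), with a rate added in (i). The two terms of $\rho_n$ account for the two bounds on $s$.

**3. Uniformity in the assumptions.** Song's wording asks only that each $\beta_u$ have bounded variation and that the reference measures be $\sigma$-finite. His entropy bounds use a common bound on the variations. His Lemma A5 bounds an integral by the supremum of its integrand, which uses a bound on the masses. Without some uniformity in each respect, the theorem is false.

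For the weights, suppose that $\{\beta_u\}$ includes the indicators of all finite subsets of $[0,1]$. Take $y=z=1$ and the set of those $U_i$ for which $\gamma_1^\perp(\tilde Y_i)\gamma_1^\perp(\tilde Z_i)>0$. Under $H_0$, $\nu_n$ is then of order $\sqrt n$. But $\hat\nu_n=0$, because the $\hat U_i$ are rational and the $U_i$ are almost surely irrational.

For the measures, let $X_1,Y,Z$ be independent and uniform on $[0,1]$, and put

$$\sigma(v)=\operatorname{sign}(v-\tfrac12),\qquad X_2=\sigma(Y)\sigma(Z),\qquad \lambda_\theta(X)=X_1+\theta X_2,\quad\theta\in[0,1].$$

Take $\theta_0=0$, $\hat\theta=n^{-1/2}$ and $\beta_u=1\{\cdot\le u\}$, so that $H_0$ holds. For $\theta>0$, relative to $\theta^{-1}$ times Lebesgue measure, both conditional densities can be written as

$$\theta\Big\{1+\sigma(y)\sigma(z)\sin\frac{\pi(\bar\lambda_1-\bar\lambda_0)}{2\theta}\Big\}.$$

The derivative in $\bar\lambda_1$ is bounded by $\pi/2$, and every assumption holds except the bound on the masses.

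The event $\lambda_{\hat\theta}(X)<\hat\theta$ has probability $n^{-1/2}$ and forces $X_2=-1$. So with probability tending to one, the $\sqrt n/2+O(1)$ observations with $\hat U_i\le u_n=n^{-1/2}/2$ all have $X_2=-1$. Given the covariates, their products $\gamma_1^\perp(Y_i)\gamma_1^\perp(Z_i)$ are independent with mean $-\kappa^2$, where $\kappa=\langle\sigma,\gamma_1^\perp\rangle>0$. Lemma A2 below does not use Assumption 1(iii), and it shows that $\hat Y_i$ and $\hat Z_i$ are uniformly consistent. Hence $\hat\nu_n(u_n,1,1)\to-\kappa^2/2$ in probability, whereas $\mathbf E\nu_n(u_n,1,1)^2\le u_n\to0$.

Infinite mass is harmless if $\sigma$-finiteness holds uniformly, as it does for any one fixed $\sigma$-finite measure. The next result covers this case. It is not used in the proof of Theorem 1.

PROPOSITION 1. *In place of bounded total mass, suppose there are Borel sets $A_q\uparrow[0,1]$ such that, for each $q$, the reference measures give $A_q$ uniformly bounded mass. Then Theorem 1 holds with $o_P(1)$ in place of $O_P(\rho_n)$.*

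## APPENDIX: PROOFS

We take $n$ large and write $\ell=\log n$ and $B_n=B(\theta_0,\ell n^{-1/2})$. Constants $C$ depend only on the assumptions and may change from line to line. A superscript $0$ stands for $\theta_0$. After rescaling $h$, we may assume that $K$ vanishes outside $[-1,1]$.

A statement holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-A})$ for every $A$, uniformly in any nonrandom parameters. Polynomially many such statements hold simultaneously w.o.p.

Suppose that $\xi_1,\dots,\xi_m\in[-1,1]$ are independent given a $\sigma$-field $\mathcal F$, and that $c=(c_i)$ is $\mathcal F$-measurable. Theorem 2 of Hoeffding (1963), applied conditionally, gives

$$\Big|\sum_ic_i\big(\xi_i-\mathbf E[\xi_i|\mathcal F]\big)\Big|\le\ell\|c\|\tag{5}$$

with probability at least $1-2e^{-\ell^2/2}$, hence w.o.p.

### A.1. Preliminary results.

For nonrandom $\theta\in B_n$, the values $\lambda_\theta(X_i)$ are almost surely distinct. Therefore

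$$(U_1^\theta,\dots,U_n^\theta)\ \text{ is a permutation of the lattice }\ \Big\{0,\frac1{n-1},\dots,1\Big\}.\tag{6}$$

An interval of length $a$ thus contains at most $na+1$ of the $U_i^\theta$. At least one half of each kernel window lies in $[0,1]$, so comparison with a Riemann sum for $\int_0^1K=1/2$ gives

$$D_i^\theta\ge\sum_{k\ge1}K\Big(\frac{k}{(n-1)h}\Big)\ge\frac{nh}3.\tag{7}$$

The first lemma will be used at two scales: to round $\hat\theta$, and to compare a grid point with $\theta_0$.

LEMMA A1. *Fix $\theta\in B_n$ and $\eta\in[n^{-1},\ell n^{-1/2}]$. W.o.p., for all $i$ and all $\theta'\in B_n$ with $\|\theta'-\theta\|\le\eta$,*

$$|U_i^{\theta'}-U_i^\theta|\le2\eta\ell,\qquad |Y_i^{\theta'}-Y_i^\theta|+|Z_i^{\theta'}-Z_i^\theta|\le C\eta\ell/h.$$

PROOF. Let $N_i$ count the $j\ne i$ with $|\lambda_\theta(X_j)-\lambda_\theta(X_i)|\le2L\eta$. Only these $j$ can change order relative to $i$ when $\theta$ is replaced by $\theta'$. Hence $|U_i^{\theta'}-U_i^\theta|\le N_i/(n-1)$.

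Given $X_i$, the count $N_i$ is binomial with success probability at most $C\eta$. For $k=\lceil n\eta\ell\rceil\ge\ell$,

$$P\{N_i\ge k\}\le\binom nk(C\eta)^k\le\Big(\frac{eCn\eta}{k}\Big)^k\le\Big(\frac{eC}{\ell}\Big)^\ell.$$

So $\max_iN_i\le n\eta\ell$ w.o.p., which proves the first bound.

On this event $|K_{ij}^{\theta'}-K_{ij}^\theta|\le C\eta\ell/h$. Since $\eta\ell=o(h)$, the difference vanishes unless $|U_j^\theta-U_i^\theta|\le2h$. By (6),

$$\sum_{j\ne i}|K_{ij}^{\theta'}-K_{ij}^\theta|\le Cn\eta\ell=o(nh),$$

and so $D_i^{\theta'}\ge nh/4$ by (7). The second bound now follows from the identity

$$Z_i^{\theta'}-Z_i^\theta=\frac1{D_i^{\theta'}}\sum_{j\ne i}(K_{ij}^{\theta'}-K_{ij}^\theta)\big(1\{Z_j\le Z_i\}-Z_i^\theta\big)\tag{8}$$

and its analogue for $Y$. $\square$

LEMMA A2. *W.o.p., for all $\theta\in B_n$,*

$$\max_i|U_i^\theta-U_i|\le\frac{3\ell^2}{\sqrt n},\qquad \max_i|Z_i^\theta-\tilde Z_i|\le Ch,\qquad \sum_i(Z_i^\theta-\tilde Z_i)^2\le C\sqrt n\,\rho_n,$$

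*and the same bounds hold for $Y$.*

PROOF. We begin at $\theta_0$. Conditioning on $X_i$ in (5) gives $|U_i^0-U_i|\le\ell/\sqrt{n-1}$ w.o.p.

Put $G_i=F_{Z|U}(Z_i|\cdot)$, so that $\tilde Z_i=G_i(U_i)$. The weights $w_{ij}=K_{ij}^0/D_i^0$, $j\ne i$, sum to one, and $\sum_jw_{ij}^2\le\max_jw_{ij}\le C/(nh)$ by (7). Given $Z_i$ and all the $\lambda_0(X_j)$, the weights are fixed and the indicators $1\{Z_j\le Z_i\}$, $j\ne i$, are independent with means $G_i(U_j)$. By (5), w.o.p.,

$$\Big|Z_i^0-\tilde Z_i-\sum_{j\ne i}w_{ij}\{G_i(U_j)-G_i(U_i)\}\Big|\le\frac{C\ell}{\sqrt{nh}}.$$

Replacing $U_i,U_j$ by $U_i^0,U_j^0$ changes the sum by at most $C\ell/\sqrt n$. By Taylor's formula, the resulting sum equals

$$G_i'(U_i^0)\sum_{j\ne i}w_{ij}(U_j^0-U_i^0)+O(h^2).$$

The linear term is $O(h)$. If $U_i^0\in[h,1-h]$, it is exactly zero, by (6) and the symmetry of $K$.

Now apply Lemma A1 at $\theta_0$ with $\eta=\ell n^{-1/2}$. This gives the first bound, and also, for all $i$ and all $\theta\in B_n$,

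$$|Z_i^\theta-\tilde Z_i|\le C\Big(\frac{\ell^2}{\sqrt n\,h}+h^2+h\,1\{U_i^0\notin[h,1-h]\}\Big)\le Ch.$$

The indicator is nonzero for at most $2nh+2$ indices. The sum of squares is therefore at most $C(\ell^4h^{-2}+nh^3)=C\sqrt n\,\rho_n$. $\square$

The proof of Theorem 1(i) uses Assumption 1(iii) and (4) only through the next lemma. The estimate of the conditional mean in its proof is, in substance, Lemma A5 of Song (2009).

LEMMA A3. *Assume (4), and fix $\theta\in B_n$ and $y\in[0,1]$. If $c=(c_i)$ is a function of $(Z_j,\lambda_\theta(X_j),\lambda_0(X_j))_{j\le n}$, then w.o.p.*

$$\Big|\sum_ic_i\gamma_y^\perp(\tilde Y_i)\Big|\le C\ell\|c\|.$$

*The same holds with $Y$ and $Z$ interchanged. For $\theta=\theta_0$, Assumption 1(iii) is not needed.*

PROOF. Let $W=(\tilde Z,\lambda_0(X))$ and $g(W,v)=\mathbf E[\gamma_y^\perp(\tilde Y)\mid W,\lambda_\theta(X)=v]$. Integrating the bound in Assumption 1(iii) against the reference measure shows that $g$ is $C$-Lipschitz in $v$.

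Given $W$, the variable $\lambda_\theta(X)$ lies in an interval of length $2L\|\theta-\theta_0\|$. Hence $m=g(W,\lambda_\theta(X))$ is within $C\|\theta-\theta_0\|$ of $\mathbf E[m|W]$. When $\theta=\theta_0$, this is automatic. By (4), $|\mathbf E[m|W]|\le n^{-1/2}$, and so $|m|\le C\ell n^{-1/2}$.

Given $(W_j,\lambda_\theta(X_j))_{j\le n}$, the $c_i$ are fixed and the $\gamma_y^\perp(\tilde Y_i)$ are independent with means $m_i=g(W_i,\lambda_\theta(X_i))$. By (5) and the Cauchy–Schwarz inequality, w.o.p.,

$$\Big|\sum_ic_i\gamma_y^\perp(\tilde Y_i)\Big|\le\ell\|c\|+\sum_i|c_im_i|\le C\ell\|c\|.\qquad\square\tag{9}$$

### A.2. Proofs of the main results.

PROOF OF THEOREM 1. (i) By Lemma 1, we may assume (4). Define

$$R(\theta,\beta,y,z)=\sum_i\big\{\beta(U_i^\theta)\gamma_y^\perp(Y_i^\theta)\gamma_z^\perp(Z_i^\theta)-\beta(U_i)\gamma_y^\perp(\tilde Y_i)\gamma_z^\perp(\tilde Z_i)\big\}.$$

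Then $\sqrt n\{\hat\nu_n(r)-\nu_n(r)\}=R(\hat\theta,\beta_u,y,z)$. Since $P\{\hat\theta\in B_n\}\to1$, it suffices to show that, w.o.p.,

$$\sup_{\theta\in B_n}\ \sup_{u,y,z}|R(\theta,\beta_u,y,z)|\le C\sqrt n\,\rho_n.\tag{10}$$

*Step 1: Rounding.* Let $\Theta_n$ be a maximal $1/n$-separated subset of $B_n$. A comparison of volumes shows that it has at most $n^d$ points. W.o.p., Lemma A1 holds with $\eta=1/n$ at all of them.

Given $\theta'\in B_n$, choose $\theta\in\Theta_n$ within $1/n$ of it. Both $U_i^\theta$ and $U_i^{\theta'}$ belong to the lattice in (6), even if there are ties at $\theta'$, and they are at most $2\ell$ steps apart. The $U_i^\theta$ are distinct, so each gap of the lattice lies between $U_i^\theta$ and $U_i^{\theta'}$ for at most $4\ell$ indices $i$. Consequently,

$$\sum_i|\beta_u(U_i^{\theta'})-\beta_u(U_i^\theta)|\le4\ell V.$$

Lemma A1 also gives $\sum_i(|Y_i^{\theta'}-Y_i^\theta|+|Z_i^{\theta'}-Z_i^\theta|)\le C\ell/h$. Thus replacing $\theta'$ by $\theta$ changes $R$ by at most $C\ell/h$. Rounding $y$ and $z$ to multiples of $1/n$ changes it by at most $C$. Both errors are $O(\sqrt n\,\rho_n)$, so it suffices to prove (10) on these grids.

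*Step 2: Summation by parts.* Fix $(\theta,y,z)$, and let $t_1<\dots<t_p$ be the distinct values among the $U_i$ and $U_i^\theta$. With $S(t)=R(\theta,1\{\cdot\le t\},y,z)$,

$$R(\theta,\beta_u,y,z)=\beta_u(t_p)S(t_p)-\sum_{k<p}\{\beta_u(t_{k+1})-\beta_u(t_k)\}S(t_k).$$

Hence $\sup_u|R|\le2V\max_k|S(t_k)|$. Only polynomially many quantities remain. It is enough to fix $\theta,y,z$ and an index $k$, take $t=U_k$ or $t=U_k^\theta$, and prove that $|S(t)|\le C\sqrt n\,\rho_n$ w.o.p.

*Step 3: Conditioning.* Put $I_i=1\{U_i^\theta\le t\}$, $J_i=1\{U_i\le t\}$ and

$$\xi_i=\gamma_y^\perp(\tilde Y_i),\quad \zeta_i=\gamma_z^\perp(\tilde Z_i),\quad a_i=\gamma_y^\perp(Y_i^\theta)-\xi_i,\quad b_i=\gamma_z^\perp(Z_i^\theta)-\zeta_i.$$

Expanding the product gives

$$S(t)=\sum_i\{I_ib_i+(I_i-J_i)\zeta_i\}\,\xi_i+\sum_iI_ia_i\,\zeta_i+\sum_iI_ia_ib_i.\tag{11}$$

By Lemma A2, $\|a\|^2+\|b\|^2\le C\sqrt n\,\rho_n$ w.o.p. This bounds the third sum.

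If $I_i\ne J_i$, then $t$ lies between $U_i$ and $U_i^\theta$, so Lemma A2 gives $|U_i^\theta-t|\le3\ell^2/\sqrt n$. By (6), this happens for at most $C\ell^2\sqrt n$ indices. The coefficient vectors in the first two sums therefore have norm at most $C\ell n^{1/4}$ w.o.p.

The coefficients of the $\xi_i$ in the first sum are functions of $(Z_j,\lambda_\theta(X_j),\lambda_0(X_j))_{j\le n}$. Those of the $\zeta_i$ in the second are functions of $(Y_j,\lambda_\theta(X_j),\lambda_0(X_j))_{j\le n}$. Lemma A3 bounds both sums by $C\ell^2n^{1/4}$ w.o.p. Since $n^{1/4}=o(h^{-2})$, this is $O(\sqrt n\,\rho_n)$, and (10) follows.

(ii) As in Song (2009), this part follows from (i) by two textbook facts. Functions on the line with a common bound on their supremum norms and variations form a Donsker class for every law. Pairwise products from two uniformly bounded Donsker classes form a Donsker class [van der Vaart (1998), Examples 19.11 and 19.20].

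Thus the functions $\beta_u(U)\gamma_y^\perp(\tilde Y)\gamma_z^\perp(\tilde Z)$ form a Donsker class. By Lemma 1, they have mean zero and the stated covariance. So $\nu_n$ has the stated limit, and by (i) so does $\hat\nu_n$. $\square$

PROOF OF PROPOSITION 1. By Assumption 3(i), it suffices to work with $B_n=B(\theta_0,Mn^{-1/2})$ for an arbitrary fixed $M$. Everything above remains valid except Lemma A3 at $\theta\ne\theta_0$. We must therefore show that the first two sums in (11) are $o_P(\sqrt n)$. All order symbols below are uniform in the indices and in the grid values of $(\theta,y,z,t)$.

The first sum equals

$$\sum_i(I_i-J_i)(\zeta_i+b_i)\xi_i+\sum_iJ_ib_i\xi_i.\tag{12}$$

The second equals $\sum_i(I_i-J_i)a_i\zeta_i+\sum_iJ_ia_i\zeta_i$ and is treated in the same way, with $Y$ and $Z$ interchanged.

An empirical distribution function is uniformly within $O_P(n^{-1/2})$ of the true one, whatever the law [Dvoretzky, Kiefer and Wolfowitz (1956)]. Apply this to the $\lambda_0(X_i)$. Since $F_0$ is Lipschitz, the counts $N_i$ of Lemma A1, at $\theta_0$ with $\eta=Mn^{-1/2}$, are $O_P(\sqrt n)$. Hence

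$$U_i^0-U_i=O_P(n^{-1/2}),\qquad \Delta_i:=U_i^\theta-U_i^0=O_P(n^{-1/2}).\tag{13}$$

Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal cells $Q$. By (6) and (13), each contains $O_P(\sqrt n)$ of the $U_i$.

Let $m_i$ be as in Lemma A3. The Lipschitz argument there applies to $\xi_i1\{\tilde Y_i\in A_q\}$, with a constant depending on $q$. Bound the rest of $\xi_i$ by $1\{\tilde Y_i\notin A_q\}$. Since $\tilde Y_i$ is uniform given $U_i$, (4) gives

$$\mathbf E[\,|m_i|\mid U_i]\le C_qn^{-1/2}+2\operatorname{Leb}([0,1]\setminus A_q)\qquad\text{for every }q.$$

The left side thus tends to zero uniformly. Applying (5) to the $|m_i|$, given the $U_i$, yields $\max_Q\sum_{U_i\in Q}|m_i|=o_P(\sqrt n)$. For coefficients as in Lemma A3, the first inequality in (9) now gives

$$\Big|\sum_ic_i\xi_i\Big|\le o_P(\sqrt n)\sum_Q\max_{U_i\in Q}|c_i|.\tag{14}$$

This disposes of the first term of (12), whose coefficients are bounded and, by (13), vanish outside $O_P(1)$ cells.

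In the second term we may take $t$ to be one of the $U_k$. Let $b_i^0$ be the value of $b_i$ at $\theta_0$, and put

$$p_{ij}=\frac{K'((U_j^0-U_i^0)/h)}{hD_i^0},\qquad d_{ij}=\gamma_z'(Z_i^0)\,p_{ij}\big(1\{Z_j\le Z_i\}-Z_i^0\big).$$

Here $p_{ii}=0$ by symmetry of $K$. Each row and column of $(p_{ij})$ has $O(nh)$ nonzero entries, each $O(n^{-1}h^{-2})$. Its Euclidean norm is therefore $O((nh^3)^{-1/2})=o(1/\ell)$.

By (13), $D_i^\theta/D_i^0=1+O_P(n^{-1/2}h^{-1})$. Taylor expansion of $K$ in (8), and then of $\gamma_z$, gives $b_i=b_i^0+\sum_jd_{ij}(\Delta_j-\Delta_i)+O_P(n^{-1}h^{-2})$. Therefore

$$\sum_iJ_ib_i\xi_i=\sum_iJ_ib_i^0\xi_i+\sum_j\Delta_j\sum_iJ_id_{ij}\xi_i-\sum_i\Big(J_i\Delta_i\sum_jd_{ij}\Big)\xi_i+O_P(h^{-2}).$$

The remainder is $o_P(\sqrt n)$. By Lemma A2 and Lemma A3 at $\theta_0$, the first term is $o_P(\sqrt n)$ and each inner sum in the second term is $o_P(1)$. By (13), the second term is then $o_P(\sqrt n)$.

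The third term is $o_P(\sqrt n)$ by (13) and (14), once we know that $\sum_jd_{ij}=O_P(1)$. To verify this, write

$$\sum_jp_{ij}\big(1\{Z_j\le Z_i\}-Z_i^0\big)=\sum_jp_{ij}\big(1\{Z_j\le Z_i\}-G_i(U_j)\big)+\sum_jp_{ij}\big(G_i(U_j)-Z_i^0\big).$$

The first sum on the right is $o_P(1)$ by (5), with the conditioning used in Lemma A2. In the second, $\sum_j|p_{ij}|\le C/h$. Whenever $p_{ij}\ne0$, Lemma A2 gives, w.o.p.,

$$|G_i(U_j)-Z_i^0|\le C|U_j-U_i|+|\tilde Z_i-Z_i^0|\le Ch.$$

The second sum is thus $O_P(1)$. This proves (i), and (ii) follows as before. $\square$
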